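# On Resource-Level Controls for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrangian and piecewise-linear bounds for network revenue management split the dynamic program by resource. Talluri [14] went a step further and required the decisions themselves to be made resource by resource. We study what such a requirement costs. Call a policy *resource-level* if each resource opens and closes products observing only the time and its own past sales, and a product is sold only when all its resources have it open. Suppose that the network and the fares are fixed, that periods are independent, and that in every period each product, and the absence of a request, has probability bounded away from zero. We show that some resource-level policy earns the perfect-hindsight bound less a constant, for every horizon and every capacity vector. It needs no nondegeneracy assumption, no central controller and no communication channel. The usual controls derived from the bounds do not have this property. On a six-leg hub network with capacity equal to mean demand, every table of bid-prices that are nonincreasing in remaining capacity loses revenue of order at least $\sqrt\tau$ over $\tau$ periods, if the table is not revised during a final fixed fraction of the horizon.

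**Key words.** revenue management, decomposition, decentralized control, bid-prices, bounded regret.

## 1 Introduction

In network revenue management a firm accepts or rejects requests for products, each of which uses a bundle of perishable resources such as the legs of an itinerary. The best decision for one product can depend on the remaining capacity of every resource, so the optimal dynamic program is too large to solve. Talluri and van Ryzin [16] give the background.

The standard response is to work with one resource at a time. Adelman [1] approximates the value function by an affine function ($AR$), and Topaloglu [17] decomposes it by Lagrangian relaxation ($LR$). Talluri [14] uses a separable piecewise-linear function ($sAR$), and Kunnumkal and Talluri [10] show that $sAR=LR$. To strengthen the perfect-hindsight bound ($PHLP$), Talluri [14] also introduces *policy constraints*, under which a resource must make the same decision whenever its own state is the same. A similar restriction arises in airline alliances, where different firms control different legs [18, 21]. This leaves a basic question: can a network be controlled almost optimally by its resources acting separately?

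For a single controller the attainable performance is well understood. Over $\tau$ periods, static controls lose $O(\sqrt\tau)$ [15]. Reiman and Wang [13] reduce this to $o(\sqrt\tau)$ by re-solving a linear program once. Jasin and Kumar [8] and Gupta [6] obtain bounded loss when that program is nondegenerate. Bounded loss without this assumption is due to Arlotto and Gurvich [2] for one resource, and to Bumpensanti and Wang [4] and Vera and Banerjee [19] for networks. Later work reduces the computation while also learning the demand [11, 12]. These network policies pool information from different resources. We know of no bounded-loss guarantee on general networks when this is forbidden.

In this paper we give such a guarantee, for arrival probabilities that are bounded below (Theorem 1). The proof rests on two facts. First, a bounded expected number of bits about the state of the network is enough to select protection levels that finish the horizon with bounded loss. Second, the resources can pass these bits to each other through the timing of sales, at bounded cost per bit.

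We then show that tables of bid-prices that are monotone in capacity cannot do as well (Theorem 2). Jasin and Kumar [9] prove a $\sqrt\tau$ lower bound for controls computed from the deterministic linear program. Ours holds however the table is computed, provided it is left unchanged for a final fixed fraction of the horizon. No tighter bound can therefore remove this loss while the control keeps that form.

Several ideas in the proofs are borrowed. Using control actions as signals goes back to Witsenhausen [20], and Boursier and Perchet [3] use collisions in this way in multiplayer bandits. Steering marginal products towards an acceptance rate of one half is the idea behind the thresholds of [2, 19]. Revising a static control late in the horizon is from [13], and feedback through a potential function is used in [6].

## 2 The model

### 2.1 Notation

There are $m$ resources and $n$ products. Product $j$ has fare $f_j>0$ and a nonzero 0-1 incidence vector $a_j$, the $j$th column of a matrix $A$. We write $i\in j$ if $a_{i,j}=1$.

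Periods are $t=1,\dots,\tau$, and $k_t=\tau+1-t$ is the time to go. The integer vector of capacities at the start of period $t$ is $r_t$. Capacity above $\tau$ is never used, so we assume $r_{i,1}\le\tau$. We write $|\cdot|$ for the $\ell_1$ norm, $e_i$ for a unit vector, and $1_I=\sum_{i\in I}e_i$.

### 2.2 Demand model

Period $t$ brings a request for product $j$ with probability $p_{j,t}$, and no request with the remaining probability $p_{0,t}$. Periods are independent. We assume that for some $p>0$,
$$p_{j,t}\ge p\qquad\text{for } j=0,1,\dots,n \text{ and all } t. \tag{1}$$
The letters $C$ and $c$ denote positive constants that depend only on $A$, $f$ and $p$. They may change from line to line.

### 2.3 The optimal value and the hindsight bound

Let $V^*$ be the optimal expected revenue of a controller who observes the whole past. If $D_j$ is the number of requests for $j$, put
$$\phi(r,D)=\max\{f\cdot y:\ Ay\le r,\ 0\le y\le D\},\qquad PHLP=E\,\phi(r_1,D).$$
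The *regret* of a policy on a sample path is $\phi(r_1,D)$ minus its revenue. It is nonnegative, so $V^*\le PHLP$.

### 2.4 Controls

Under a **resource-level policy**, each resource chooses in each period which of its products to open. The choice depends only on the period and on which of its products were sold in which earlier periods. A request is accepted if the product is open on all its resources, and an empty resource closes everything. Every resource knows the problem data. It does not observe rejected requests, the choices of other resources, or their remaining capacities.

Such policies need not be optimal. Take two resources of capacity one. In period 1, with probability $1/2$, resource 2 is requested at fare 2. In period 2, resource 1 is requested at fare 1. In period 3, the pair is requested at fare 2. Then $V^*=5/2$. But resource 1 must act in period 2 without knowing what happened in period 1, and either action yields at most 2. The example also shows that Proposition 5 of [14], which says that the policy constraints preserve $V^*$, does not hold as stated. Our main result is that under (1), if a resource may remember its sales, the difference is bounded.

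**Theorem 1** *There is a constant $C=C(A,f,p)$ with the following property. For every $\tau$, every $r_1$ and all probabilities satisfying (1), some deterministic resource-level policy has expected revenue at least $PHLP-C$, and hence at least $V^*-C$.*

A **monotone table** assigns to each $j$ and $t$ an upward-closed set of positive vectors $(r_i)_{i\in j}$. It accepts $j$ in period $t$ when the current capacities of its resources lie in that set. This covers protection levels. It also covers the rule
$$\text{accept } j \text{ if it fits and } f_j\ge\sum_{i\in j}v_{i,t,r_{i,t}}$$
whenever $v_{i,t,r}$ is nonincreasing in $r$. Examples are all capacity-independent bid-prices and the marginal values of the single-resource dynamic programs of $LR$. The latter form an optimal solution of $sAR$ [10, 14].

**Theorem 2** *There is a hub network with six resources, eight products, stationary demand satisfying (1), and capacities equal to mean demand rounded down, with the following property. For every $\alpha\in(0,1]$ there is $c_\alpha>0$ such that, for all large $\tau$, a policy earns at most $V^*-c_\alpha\sqrt\tau$ in expectation if during the last $\lceil\alpha\tau\rceil$ periods it follows a monotone table chosen before those periods begin. The earlier decisions and the choice of the table may be randomized and may depend on the whole history.*

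## 3 Plans

In this section we describe a trajectory for the capacities by a sequence of bid-price vectors. We then show how the resources can follow it.

### 3.1 Bid-price patterns

For $\mu\in\mathbb R^m_+$, let $x_j(\mu)$ be $1$, $\frac12$ or $0$ according as $f_j-\mu\cdot a_j$ is positive, zero or negative. In the second case $j$ is *tied*. Let $I(\mu)=\{i:\mu_i=0\}$. There are finitely many patterns $(x(\mu),I(\mu))$. We fix one vector for each pattern and use only these vectors.

We say that $\nu$ *conforms* to $\mu$, and write $\nu\preceq\mu$, if $x_j(\nu)\in\{x_j(\mu),\frac12\}$ for all $j$ and $I(\nu)\supseteq I(\mu)$. This relation is transitive.

A decision on a request for $j$ *disagrees* with $\nu$ if it accepts when $x_j(\nu)=0$ or rejects when $x_j(\nu)=1$. If $\nu\preceq\mu$, a decision that agrees with $\mu$ also agrees with $\nu$. Weak duality gives $\phi(r_1,D)\le\nu\cdot r_1+\sum_jD_j(f_j-\nu\cdot a_j)^+$. So if $y$ is the vector of sales,
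$$\phi(r_1,D)-f\cdot y\ \le\ \nu\cdot(r_1-Ay)+C\cdot\#\{\text{decisions that disagree with }\nu\}. \tag{2}$$
This holds path by path, so $\nu$ may depend on the path.

Put
$$\zeta_t(\mu)=\sum_jp_{j,t}\,x_j(\mu)\,a_j+1_{I(\mu)}.$$
This is the capacity used in period $t$ if half of the tied requests are accepted and one unit of each unpriced resource is written off.

A *plan* for $(r,t)$ consists of vectors $\mu_t\succeq\mu_{t+1}\succeq\dots\succeq\mu_\tau$ and a vector $\sigma\ge0$ supported on $I(\mu_t)$. Its *error* $\varepsilon$ is defined by
$$r=\sigma+\sum_{t'\ge t}\zeta_{t'}(\mu_{t'})+\varepsilon. \tag{3}$$
If $x_j(\mu_t)>0$, then $x_j(\mu_{t'})\ge\frac12$ for all $t'\ge t$. Hence
$$r_i\ge pk_t/2-|\varepsilon|\qquad\text{whenever } i\in j \text{ and } x_j(\mu_t)>0. \tag{4}$$

### 3.2 Computing and revising a plan

**Proposition 1** *For every real vector $r\ge0$ and every $t\le\tau$ there is a plan for $(r,t)$ with $|\varepsilon|\le C$.*

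<u>Proof</u>
Let period $t'$ occupy the real interval $[t',t'+1)$, and let $P(b)$ be the mean demand in $[t,b)$. Consider the linear program
$$\max\{f\cdot y:\ Ay+\sigma=q,\ 0\le y\le P(b),\ \sigma\ge0\}.$$
Say that $\mu$ *fits* $(q,b)$ if some feasible solution has $y_j=x_j(\mu)P_j(b)$ for all untied $j$ and has $\sigma$ supported on $I(\mu)$. This is complementary slackness, so $\mu$ fits exactly when it is dual optimal. Say that $\mu$ *fits strictly* if the solution can also be taken with $0<y_j<P_j(b)$ for tied $j$ and $\sigma_i>0$ on $I(\mu)$.

Every solvable linear program has a strictly complementary pair of optimal solutions [5]. So for $q\ge0$ and $b>t$, some $\mu$ fits strictly. Any $\nu$ that fits is complementary to the same primal solution, and therefore $\nu\preceq\mu$.

We work backwards from $(q,b)=(r,\tau+1)$. Choose $\mu$ that fits strictly. Let $q(b')$ be $q$ minus the integral of $\zeta(\mu)$ over $[b',b)$. Let $b'$ be the least point of $[t,b]$ at which $\mu$ fits $(q(b'),b')$, which exists because fitting is a closed condition. Assign $\mu$ to $[b',b)$.

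If $b'=t$, then $\sigma=q(t)$ is nonnegative and supported on $I(\mu)$, and we stop. Otherwise $\mu$ does not fit $(q(b'),b')$ strictly, since in that case $b'$ could be lowered. We repeat from $(q(b'),b')$. The next vector $\mu'$ satisfies $\mu\preceq\mu'$ and has a different pattern, so it has fewer ties and zeros in total. There are thus at most $n+m+1$ steps.

Give each period the vector assigned to its left endpoint. At most $n+m$ periods contain a change of vector, and only these contribute to the error. *Q.E.D*

The next proposition shows that the last part of a revised plan is compatible with the decisions made under the old one.

**Proposition 2** *There is a constant $\eta\in(0,\frac12]$ with the following property. If $(\mu_{t'})$ and $(\mu'_{t'})$ are plans for the same $(r,t)$, both with errors of norm at most $\eta k_t$, then $\mu'_{t^*}\preceq\mu_t$ whenever $1\le k_{t^*}\le\eta k_t$.*

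<u>Proof</u>
Let $L(\nu)=\nu\cdot r+\sum_{t'\ge t}\sum_jp_{j,t'}(f_j-\nu\cdot a_j)^+$. Substituting (3) gives
$$L(\nu)=F+\nu\cdot\sigma+\nu\cdot\varepsilon+\sum_{t'\ge t}H_{t'}(\nu,\mu_{t'}),$$
where $F=\sum_{t'\ge t}\sum_jp_{j,t'}f_jx_j(\mu_{t'})$ and
$$H_{t'}(\nu,\mu)=\sum_jp_{j,t'}\big[(f_j-\nu\cdot a_j)^+-(f_j-\nu\cdot a_j)x_j(\mu)\big]+\sum_{i\in I(\mu)}\nu_i .$$
We have $H_{t'}(\nu,\mu)=0$ if $\nu\preceq\mu$, and $c\le H_{t'}(\nu,\mu)\le C$ otherwise. The same identity holds for the second plan, with $F'$ in place of $F$.

Take $\nu=\mu'_{t^*}$. It conforms to all earlier vectors of the second plan, so $L(\nu)\le F'+C\eta k_t$. The second plan also gives $L(\mu_\tau)\ge F'-C\eta k_t$, and the first gives $L(\mu_\tau)\le F+C\eta k_t$. Hence $L(\nu)\le F+C\eta k_t$.

If $\nu\not\preceq\mu_t$, then by transitivity $\nu$ conforms to no vector of the first plan, and $L(\nu)\ge F+ck_t-C\eta k_t$. For small $\eta$ this is a contradiction. *Q.E.D*

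### 3.3 Following a plan

Before the horizon begins, draw independent variables $U_t$, uniform on $(-1,1)$, and $i_t$, uniform on $\{1,\dots,m\}$. All resources know these draws. We remove the randomization at the end of Section 4.

Suppose all resources know $\mu$, and resource $i$ knows a number $g_i\in(-1,1)$. The *rule* $(\mu,g)$ accepts $j$ if $x_j(\mu)=1$, rejects $j$ if $x_j(\mu)=0$, and accepts a tied $j$ if $U_t\le a_{i_t,j}\,g_{i_t}$. It can be run at the resource level. If $i_t\in j$, resource $i_t$ decides on a tied $j$ and the others leave it open. Otherwise they all compare $U_t$ with zero. The rule agrees with $\mu$, and it accepts a tied $j$ with probability $\frac12+a_j\cdot g/(2m)$.

We call the rule $(\mu_t,0)$ *open-loop*. Let $X_t$ be $\sum_jp_{j,t}x_j(\mu_t)a_j$ minus the consumption that this rule prescribes in period $t$. It is bounded and has mean zero. The following is immediate from (3).

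> **(P)** Take a plan for $(r_t,t)$ with error $\varepsilon$. Deleting $\mu_t$ and adding $1_{I(\mu_t)}$ to $\sigma$ gives a plan for $(r_{t+1},t+1)$. Its error is $\varepsilon+X_t$ if the open-loop rule is carried out in period $t$. In any case the error changes by at most $C$.

Near the end of the horizon we need feedback. Let $W(\mu)$ be the span of the tied columns $a_j$ and the vectors $e_i$ with $i\in I(\mu)$. Call $\mu$ *stable* if $a_j\in W(\mu)$ whenever $x_j(\mu)>0$. If $\nu\preceq\mu$, then $W(\nu)\supseteq W(\mu)$, and $\nu$ is stable if $\mu$ is.

Take a plan from Proposition 1, with error $\varepsilon_0$, and put $\mu_{\tau+1}=\mu_\tau$. Define targets and deviations by
$$\rho_t=\varepsilon_0+\sum_{t'\ge t}\zeta_{t'}(\mu_{t'}),\qquad z_t=r_t-\rho_t .$$
Let $\tilde z_t$ be $z_t$ with its positive coordinates in $I(\mu_t)$ replaced by zero. For a constant $\Gamma$, put
$$\psi(z)=\sqrt{z^2+\Gamma^2}-\Gamma,\qquad g_{i,t}=\psi'(\tilde z_{i,t}).$$
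The *feedback rule* is $(\mu_t,g_t)$. Since $g_{i,t}$ is a nondecreasing function of $r_{i,t}$ alone, this rule is a system of protection levels.

**Proposition 3** *There are constants $\Gamma$ and $\beta\in(0,p/4]$ with the following property. Suppose that $\mu_{t^*}$ is stable, that $z_{t^*}\in W(\mu_{t^*})$, and that $|\tilde z_{t^*}|\le\beta k_{t^*}$. Apply the feedback rule from $t^*$ on, except that a sale may be blocked when one of its resources has $r_{i,t}\le B$, where $B\ge0$. Then*
$$E\big[\mu_\tau\cdot r_{\tau+1}+\#\{\text{decisions from } t^* \text{ on that disagree with }\mu_\tau\}\big]\le C(1+B).$$

<u>Proof</u>
Consider first the process with no blocking, in which capacities may become negative. By stability $z_{t+1}-z_t\in W(\mu_t)$. So $z_t$ and $\tilde z_t$ lie in $W(\mu_t)$ for all $t\ge t^*$.

Let $h_t=\sum_i\psi(\tilde z_{i,t})$. For a fixed set $I$, this is a function of $z_t$ with gradient $g_t$, and the gradient is $(1/\Gamma)$-Lipschitz. Let $\Delta_t$ be its increment in period $t$ with $I=I(\mu_t)$ held fixed. Enlarging $I$ does not increase the function, so $h_{t+1}\le h_t+\Delta_t$. With constants independent of $\Gamma$ we have $|\Delta_t|\le C$ and
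$$E[\Delta_t\mid z_t]\le\sum_{i\in I(\mu_t)}g_{i,t}-\frac1{2m}\sum_{j\text{ tied}}p_{j,t}(a_j\cdot g_t)^2+\frac C\Gamma\ \le\ -c\,\|\Pi g_t\|_2^2+\frac C\Gamma .$$
Here $\Pi$ is the orthogonal projection on $W(\mu_t)$, and we used $g_{i,t}\le-g_{i,t}^2$ on $I(\mu_t)$.

Note that $|z|-\Gamma\le\psi(z)\le|z|$. If $h_t\ge m\Gamma$, then $\|\tilde z_t\|_\infty\ge\Gamma$, and so $g_t\cdot\tilde z_t\ge\|\tilde z_t\|_\infty/\sqrt2$. As $\tilde z_t\in W(\mu_t)$, this gives $\|\Pi g_t\|_2\ge1/\sqrt{2m}$. We can therefore fix $\Gamma$ so that $E[\Delta_t\mid z_t]\le-c$ whenever $h_t\ge m\Gamma$.

We now use the exponential drift argument of Hajek [7]. Since $\Delta_t$ is bounded, there are constants $\lambda>0$ and $\beta\in(0,p/4]$ such that
$$Ee^{\lambda h_{t+1}}\le e^{-2\lambda\beta}Ee^{\lambda h_t}+C.$$
Iterating from $h_{t^*}\le\beta k_{t^*}$ gives
$$Ee^{\lambda(h_t-\beta k_t)}\le e^{-\lambda\beta(t-t^*)}+Ce^{-\lambda\beta k_t}.$$
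The sum of the right side over $t^*\le t\le\tau+1$ is bounded. So $Y=\max_t(h_t-\beta k_t)^+$ satisfies $EY\le C$.

Let $\theta$ be the first period in which a sale is blocked, or $\tau+1$ if there is none. The two processes coincide up to the start of period $\theta$. If $\theta\le\tau$, some resource has $r_{i,\theta}\le B$ and $\rho_{i,\theta}\ge pk_\theta/2-C$. In both cases $h_\theta\ge2\beta k_\theta-B-C$. Together with $h_\theta\le Y+\beta k_\theta$, this gives $k_\theta+h_\theta\le C(1+B+Y)$.

At most $k_\theta$ decisions disagree with $\mu_\tau$. If $\mu_{i,\tau}>0$, then $i\notin I(\mu_\theta)$, and so $r_{i,\tau+1}\le r_{i,\theta}\le C(1+k_\theta)+h_\theta$. Taking expectations completes the proof. *Q.E.D*

## 4 A resource-level policy with bounded loss

In this section we prove Theorem 1. We may assume that $\tau$ is larger than a constant.

A *subnetwork* is a set $S$ of resources together with the set $J(S)$ of products that use only resources in $S$. Two of its resources are adjacent if they share such a product, and this defines its components. Section 3 applies to every subnetwork, with $g_i=0$ outside $S$. We choose constants that serve for all subnetworks.

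### 4.1 Sending a bit with a sale

Suppose resource $i$ wants to send a bit to the other resources of a product $j$. They all close every product except $j$. Resource $i$ opens $j$ only in periods whose parity equals the bit, and the others keep $j$ open. The next sale of $j$ is seen by all of them, and its date gives the bit without error. We call this sale a *transmission*. It takes at most $2/p$ periods on average.

A list of transmissions with prescribed products and senders needs no further synchronization. Each resource works in order through the entries whose products use it. Entries with the same product involve the same resources, so those resources always agree on which entry a sale completes. The earliest unfinished entry is current for all its resources, so there is no deadlock.

In a connected subnetwork $S$, a resource can therefore broadcast a bit to all of $S$ by a prescribed list of fewer than $|S|$ transmissions, in which each sender has already learned the bit. When a resource finishes its part in a list of broadcasts, it knows all their bits.

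Sales other than transmissions are *regular*. For the rest of this section, $r_t$ denotes initial capacity minus regular sales, and we ignore the revenue from transmissions. Resource $i$ knows $r_{i,t}$. After $B$ transmissions its true capacity is at least $r_{i,t}-B$.

### 4.2 The policy

Put
$$s=\lceil\tau^{2/3}\rceil,\qquad w=\lceil\tau^{1/20}\rceil,\qquad t_1=\tau+1-s,\qquad t_2=t_1+w,\qquad \bar b=\lfloor\tfrac1{10}\log_2\tau\rfloor .$$
For $1\le b\le\bar b$, put
$$\delta_b=2^{-b}\sqrt\tau,\qquad u_b=\lceil2m\delta_b/\beta\rceil,\qquad G_b=\{i:r_{i,1}\ge4m^2b^2\},$$
and let $G_{\bar b+1}=\{i:r_{i,1}\ge w\}$. The sets $G_b$ decrease, and $\tau^{2/5}\le\delta_b\le\tau^{1/2}$. All choices below are made by fixed conventions, so resources with the same information make the same choice.

**First stage.** Take a plan $(\mu_t)$ for $(r_1,1)$ from Proposition 1, and run it open-loop in the periods before $t_1$. Let
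$$\bar r=r_1-\sum_{t<t_1}\sum_jp_{j,t}x_j(\mu_t)a_j,\qquad N=r_{t_1}-\bar r .$$
Resource $i$ knows $N_i$.

**Meeting.** Starting at $t_1$, the resources hold rounds $b=1,\dots,\bar b$. A resource that reaches round $b$ and is not in $G_b$ *withdraws*, closing all its products for good. Round $b$ is held separately in each component $S$ of $G_b$ whose resources have not yet settled. It has three steps, in which all vectors are restricted to $S$.

1. Each $i\in S$ broadcasts $\lfloor N_i/\delta_b\rfloor$ if $|N_i|\le2^b\sqrt\tau$, and an overflow symbol otherwise. This takes $2b+2$ bits.
2. Let $V_S$ be the span of the columns $a_j$ with $j\in J(S)$ and $x_j(\mu_{t_1})>0$. The resources choose a vector $\hat N\in V_S$ that would produce the same reports and satisfies $\bar r+\hat N\ge0$. If there is an overflow or no such vector, the round *fails*.
3. They take a plan $(\mu'_t)$ for $(\bar r+\hat N,t_1)$ on $S$ from Proposition 1. Define $t^*$ by $k_{t^*}=u_b$. If $\mu'_{t^*}$ is stable, $S$ *settles*. Otherwise the round fails.

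The first $b$ rounds use at most $4m^2b^2$ transmissions in total. The outcomes of all rounds are functions of $N$.

**After settling.** The resources of $S$ open only products in $J(S)$. Each of them, once its transmissions are finished, uses the rule $(\mu_{t_1},0)$ until $t_2$. From $t_2$ they run $(\mu'_t)$ open-loop, and from $t^*$ they use its feedback rule.

**Fallback.** If round $\bar b$ fails, those of its resources that are outside $G_{\bar b+1}$ withdraw. The others wait until $t_2$. Each of their components $S$ in $G_{\bar b+1}$ then proceeds on its own, using only products in $J(S)$.

Consider the dates with times to go $s_1=k_{t_2}$ and $s_{l+1}=\lfloor\eta s_l\rfloor$. At each date with $s_l\ge w^2$, the component spends $w$ periods broadcasting its exact capacities at that date. It takes a plan for that state and date from Proposition 1, and runs the plan open-loop until the next date. At the first date with $s_l<w^2$ it closes everything.

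The whole policy uses at most $C\log^2\tau$ transmissions. A resource that is empty, or that has not finished its transmissions by the end of the $w$ periods allowed for them, closes everything for good.

### 4.3 The length of the meeting

Let $\mathcal G$ be the event that both of the following hold.

- (a) In every run of $\lceil\log^2\tau\rceil$ periods, every product is requested in some odd period and in some even period.
- (b) Whenever a plan is run open-loop starting with $k$ periods to go, all partial sums of its vectors $X_t$ have norm at most $\sqrt k\log\tau$.

At most $C\log\tau$ plans are run. By (1), Azuma's inequality and a union bound, $P(\mathcal G^c)\le1/\tau$. So $\mathcal G^c$ contributes at most $C$ to the expected regret. Let $\mathcal G_1\supseteq\mathcal G$ be the event that (b) holds for the first stage. It is determined before $t_1$.

On $\mathcal G_1$, property (P) shows that the error of the first plan stays below $C+\sqrt\tau\log\tau=o(s)$ up to $t_1$. This has four consequences.

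First, by (4) no sale is blocked in the first stage. So $N=\sum_{t<t_1}X_t$.

Second, again by (4), a product with $x_j(\mu_{t_1})>0$ uses only resources with $r_{i,t_1}\ge ps/3>w$. It therefore lies inside one component of every $G_b$. Only such products contribute to $N$, so the restriction of $N$ to any component $S$ lies in $V_S$. In particular $\hat N$ exists whenever there is no overflow.

Third, no sale is blocked before $t_2$. A resource used by one of these products has more than $w$ units at $t_1$. Any other resource makes no regular sale before $t_2$, and takes part in round $b$ only if it started with at least $4m^2b^2$ units. On $\mathcal G$, condition (a) then ends the meeting within $C\log^4\tau<w$ periods.

Fourth, the first plan restricts to a plan on any component $S$ of any $G_b$, with an additional error of at most $Cw$. Indeed, a product that meets $S$ but is not in $J(S)$ uses a resource of initial capacity below $w$. By (3), its planned sales total at most $w+C$.

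The restricted plan is thus a plan for $(\bar r+\hat N,t_1)$ with error $o(s)$. Since $u_b=o(s)$, Proposition 2 shows that on $\mathcal G_1$, in step 3 of every round,
$$\mu'_{t^*}\preceq\mu_{t_1}. \tag{5}$$

**Proposition 4** *For $b\le\bar b$, the probability that $\mathcal G_1$ occurs and round $b$ fails in some component is at most $C2^{-b}$.*

<u>Proof</u>
Let $N^\circ=\sum_{t<t_1}X_t$. This is a sum of independent bounded vectors with mean zero, and it equals $N$ on $\mathcal G_1$. By Chebyshev's inequality, an overflow has probability at most $C4^{-b}$.

Otherwise the round fails in a component $S$ because $\nu=\mu'_{t^*}$ is not stable. There are boundedly many pairs $(S,\nu)$, so fix one. By (5) we may assume $\nu\preceq\mu_{t_1}$. There is a product $j\in J(S)$ with $x_j(\nu)=1$ and $a_j\notin W(\nu)$. Fix $\omega\in\mathbb R^S$ orthogonal to $W(\nu)$ with $\omega\cdot a_j=1$.

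For $t_1\le t\le t^*$ we have $\nu\preceq\mu'_t$, so $\zeta_t(\mu'_t)-\zeta_t(\nu)\in W(\nu)$. The vector $\sigma$ of the new plan also lies in $W(\nu)$. Multiplying (3) by $\omega$ gives
$$\Big|\omega\cdot(\bar r+\hat N)-\sum_{t\ge t_1}\omega\cdot\zeta_t(\nu)\Big|\le Cu_b .$$
As $|N-\hat N|\le m\delta_b$ on $S$, the variable $\omega\cdot N^\circ$ lies in a nonrandom interval of length $C\delta_b$.

Since $\nu\preceq\mu_{t_1}$, we have $x_j(\mu_t)=1$ throughout the first stage. So a request for $j$ and the absence of a request give values of $\omega\cdot X_t$ that differ by one. By (1), the variance of $\omega\cdot N^\circ$ is at least $c\tau$. The summands are independent and bounded, so by the Berry–Esseen theorem the distribution function of $\omega\cdot N^\circ$ is within $C/\sqrt\tau$ of the normal one with the same mean and variance. The interval therefore has probability at most $C(1+\delta_b)/\sqrt\tau\le C2^{-b}$. *Q.E.D*

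Let $b^*$ be the last round called for in any component, let $B\le4m^2(b^*)^2$ be the number of transmissions in the meeting, and let $\Theta$ be its duration. Proposition 4 gives $E[(b^*)^2;\mathcal G_1]\le C$. The list of transmissions is determined at $t_1$ and is independent of later requests. Hence
$$E[B;\mathcal G_1]\le C,\qquad E[\Theta;\mathcal G]\le(2/p)\,E[B;\mathcal G_1]\le C. \tag{6}$$

### 4.4 Proof of Theorem 1

On $\mathcal G$, every resource withdraws or ends in a settled or fallback component. Every product belongs to one of these components or uses a withdrawn resource. So the regret is at most the sum of the regrets of these components, plus $\max_jf_j$ times the initial capacity of the withdrawn resources.

*Withdrawn resources.* A resource that withdraws at a round $b\le\bar b$ has capacity below $4m^2(b^*+1)^2$. One that withdraws after round $\bar b$ has capacity below $w$, and by Proposition 4 this happens on $\mathcal G$ with probability at most $C\tau^{-1/10}$. The expected contribution is bounded.

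*Settled components.* Suppose $S$ settles in round $b$, with a plan $(\mu'_t)$ of error $\varepsilon_0$. By (P), on $\mathcal G$ its error as a plan for $(r_t,t)$ differs from $\varepsilon_0$ by at most
$$m\delta_b+Cw+\sqrt s\log\tau\ \le\ 2m\delta_b\ \le\ \beta u_b\qquad(t_1\le t\le t^*).$$
The deviation $z_{t^*}$ is this difference plus a nonnegative vector supported on $I(\mu'_{t^*})$. So $|\tilde z_{t^*}|\le\beta k_{t^*}$. By (4), any resource needed for a sale between $t_2$ and $t^*$ has $r_{i,t}\ge pu_b/4-C>B$. So no such sale is blocked.

Next we check that $z_{t^*}\in W(\mu'_{t^*})$. This vector is a linear combination of $N-\hat N$, the vector $\sigma$ of the new plan, the vectors $\zeta_t(\mu'_t)$ for $t<t^*$, and the columns of the regular sales since $t_1$. All of these are combinations of vectors $e_i$ with $i\in I(\mu'_{t^*})$ and columns $a_j$ with $x_j(\mu'_{t^*})>0$. For $N-\hat N\in V_S$ and for the sales before $t_2$, this uses (5). The claim follows because $\mu'_{t^*}$ is stable.

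By (5), $\mu'_\tau$ conforms to every vector used on $S$. So at most $\Theta$ decisions before $t^*$ disagree with it. Apply (2) on $S$ with $\nu=\mu'_\tau$, and apply Proposition 3 conditionally on each history up to $t^*$ that satisfies its hypotheses. By (6), the settled components contribute at most $C$ to the expected regret.

*Fallback components.* Let $\nu_l$ be the vector that the previous plan prescribes at the $l$th date, so that $\nu_1=\mu_{t_2}$. We show by induction that on $\mathcal G$ this plan has error $o(s_l)$ at that date, uniformly in $l$, and that $\nu_l$ conforms to all vectors used earlier. This holds for $l=1$ by Section 4.3 and (P).

Suppose it holds for $l$, with $s_l\ge w^2$. A resource that has made a regular sale belongs to a product with $x_j(\nu_l)>0$, so by (4) it has $r_{i,t}\ge ps_l/3>w$. Any other resource has $r_{i,t}=r_{i,1}\ge w$. As there are fewer than $w$ transmissions in all, none is blocked, and by (a) the broadcast ends in time.

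Until the next date, the new plan has error at most $Cw+\sqrt{s_l}\log\tau=o(s_{l+1})$. By (4) no regular sale is blocked. Proposition 2 gives $\nu_{l+1}\preceq\nu_l$, and $\nu_{l+1}$ also conforms to the earlier vectors of its own plan. This completes the induction.

Apply (2) with the vector $\nu_l$ of the last date. Disagreements occur only in $C\log\tau$ windows of length $w$ and in the last $w^2$ periods. By (3), the value of the remaining capacity at prices $\nu_l$ is at most $Cw^2$. So the regret is at most $Cw^2\le C\tau^{1/10}$. By Proposition 4, the fallback is reached on $\mathcal G$ with probability at most $C\tau^{-1/10}$.

The expected regret is therefore at most $C$. It is an average over the draws $(U_t,i_t)$, so some fixed sequence of draws does at least as well. With that sequence the policy is deterministic and resource-level. *Q.E.D*

## 5 Monotone tables vs. resource-level policies

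In this section we prove Theorem 2. We first show that a monotone table cannot do well from four particular states on the same sample path. We then show that these states are reached with constant probability.

### 5.1 The network

The inbound legs of the hub are $0,1',2'$ and the outbound legs are $0',1,2$. There are eight products:

- two *trunk* products $01$ and $02$, with fare 3;
- three *branch* products $00'$, $11'$ and $22'$, with fare 3;
- three single-leg products $0'$, $1'$ and $2'$, with fare 2.

Each is requested with probability $1/9$ in every period. The capacity of each leg is its mean total demand, rounded down.

### 5.2 Four runs on one sample path

Fix a sequence of requests with demand vector $D$. The *excess* $d_i$ of leg $i$ is the number of remaining requests that use it, minus its remaining capacity. Accepting a request leaves $d$ unchanged, and rejecting $j$ lowers $d$ by $a_j$. At the end $d\le0$.

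So if $d$ is the initial excess and $y$ counts the rejections, then $Ay\ge d$. The regret is
$$f\cdot y-\min\{f\cdot y':\ Ay'\ge d,\ 0\le y'\le D\}.$$
Consider the following four vectors $d^X$.

| Run $X$ | $0$ | $1$ | $2$ | $0'$ | $1'$ | $2'$ |
|---|---|---|---|---|---|---|
| $*$ | 40 | 40 | 40 | 50 | 50 | 50 |
| $0$ | 34 | 19 | 19 | 60 | −1 | −1 |
| $1$ | 28 | 25 | −1 | −1 | 60 | −1 |
| $2$ | 28 | −1 | 25 | −1 | −1 | 60 |

**Proposition 5** *Let $\Lambda>0$, and suppose every product is requested at least $61\Lambda$ times. Run one monotone table on this sequence from four initial states, where the excess in run $X$ is within $\Lambda$ of $\Lambda d^X$ in every coordinate. Then the four regrets sum to at least $3\Lambda$.*

<u>Proof</u>
We begin by identifying costly rejections in each run. Here $d$ is the initial excess of the run in question.

In run $*$, it is feasible to reject $d_i$ requests for $ii'$ and $d_{i'}-d_i$ requests for $i'$, for $i=0,1,2$. This costs $\sum_i(d_i+2d_{i'})$. Every $y$ satisfies
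$$f\cdot y=\sum_{i=0}^2\big[(Ay)_i+2(Ay)_{i'}\big]+y_{01}+y_{02}.$$
So the regret is at least the number of trunk rejections.

In run 1, it is feasible to reject $d_0$ requests for $01$ and $d_{1'}$ requests for $1'$, because $d_0\ge d_1$. Every $y\ge0$ satisfies $f\cdot y\ge3(Ay)_0+2(Ay)_{1'}+y_{11'}$. So the regret is at least $y_{11'}$. Likewise the regret in run 2 is at least $y_{22'}$.

In run 0, it is feasible to reject $d_1$, $d_2$ and $d_{0'}$ requests for $01$, $02$ and $0'$ respectively, because $d_1+d_2\ge d_0$. Every $y\ge0$ satisfies $f\cdot y\ge3(Ay)_1+3(Ay)_2+2(Ay)_{0'}+y_{00'}$. So the regret is at least $y_{00'}$.

Put $\theta_0=30\Lambda$ and $\theta_1=\theta_2=20\Lambda$. Stop run $*$ as soon as the excess of some leg $i\in\{0,1,2\}$ is at most $\theta_i$. We compare it with run $i$ up to this moment. Let $h$ be a leg joined to $i$ by a trunk. In run $i$ its excess starts at or below $\theta_h$ and never rises. So before each decision that we consider, run $i$ has more capacity on $h$ than run $*$ has.

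With superscripts denoting runs, define the integers
$$\Delta=r^*_i-r^i_i,\qquad \Delta'=r^i_{i'}-r^*_{i'}.$$
Both are negative initially. Let $n^*$ and $n^i$ count the rejections of trunks through leg $i$ in the two runs. We claim that
$$\Phi=\Delta^++(\Delta')^++n^i-n^*$$
never increases. It can change only when exactly one run accepts a request that uses $i$ or $i'$. By monotonicity, that run has strictly more capacity on some leg of the product. There are three cases.

- *A trunk.* If only run $*$ accepts, its advantage must be on leg $i$, so $\Delta>0$. Then $\Delta^+$ falls by one and $n^i$ rises by one. If only run $i$ accepts, both $\Delta$ and $n^*$ rise by one.
- *The branch $ii'$.* If only run $*$ accepts, then $\Delta>0$ or $\Delta'<0$, and $\Delta$ falls by one while $\Delta'$ rises by one. If only run $i$ accepts, then $\Delta<0$ or $\Delta'>0$, and the changes are reversed.
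- *The product $i'$.* If only run $*$ accepts, then $\Delta'<0$ and it rises by one. If only run $i$ accepts, $\Delta'$ falls by one.

In no case does $\Phi$ increase. So at the stopping moment $\Delta+n^i\le n^*$.

Suppose run $i$ has rejected the branch $ii'$ exactly $b$ times by then. Its excess on leg $i$ started at or above $\theta_i+3\Lambda$ and has fallen by $n^i+b$. The excess of leg $i$ in run $*$ is at most $\theta_i$. The difference between these two excesses is $\Delta$, so $\Delta\ge3\Lambda-n^i-b$. Hence $b+n^*\ge3\Lambda$. The regret of run $i$ is at least $b$, and that of run $*$ is at least $n^*$. *Q.E.D*

### 5.3 Proof of Theorem 2

Let $\Lambda=\sqrt\tau$, and let $R$ be the expected regret of the policy. Split the horizon into three blocks, the last two of length $\lfloor\alpha\tau/3\rfloor$. The table used in block 3 is known by the end of block 1.

Let $\xi_l$ be the vector of leg demands in block $l$, minus its mean. Define the events

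- $F_1$: $\|\xi_1\|_\infty\le\Lambda/5$;
- $F_2^X$: $\|\xi_2-\Lambda d^X\|_\infty\le\Lambda/5$, for each of the four runs $X$;
- $F_3$: $\|\xi_3\|_\infty\le\Lambda/5$, and block 3 has at least $61\Lambda$ requests for every product;
- $F_3^-$: every coordinate of $\xi_3$ is at most $-61\Lambda$.

The matrix $A$ has rank 6 and $p_{0,t}=1/9$, so each $\xi_l/\Lambda$ converges to a nondegenerate normal vector. For large $\tau$, each of these events therefore has probability at least some $q=q(\alpha)>0$.

Let $Y$ be the number of rejections in the first two blocks, and let $\pi_X=P(F_1\cap F_2^X\cap\{Y>\Lambda/5\})$. If this event and the independent event $F_3^-$ both occur, all the requests of the horizon fit. The regret is then at least $2Y$. Hence
$$\pi_X\le\frac{5R}{2q\Lambda}.$$

Now construct four runs of the policy. They share block 1, block 3 and the random draws of the policy, and they have independent copies of block 2. Each run has the correct distribution, and all four use the same table in block 3. With probability at least $q^6$, the events $F_1$ and $F_3$ occur and $F_2^X$ occurs in run $X$ for every $X$.

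Suppose also that $Y\le\Lambda/5$ in all four runs. The excess at the start of block 3 differs from $\xi_1+\xi_2+\xi_3$ by at most $Y+1$ in each coordinate. In run $X$ it is therefore within $\Lambda$ of $\Lambda d^X$, and Proposition 5 applies to block 3. The regret over the whole horizon is at least the regret over block 3, since the hindsight solution could copy the earlier decisions. So the four regrets sum to at least $3\Lambda$. By Markov's inequality,
$$q^6\le\sum_X\pi_X+\frac{4R}{3\Lambda}\le\Big(\frac{10}q+\frac43\Big)\frac R\Lambda .$$
Thus $R$ is at least a positive multiple of $\sqrt\tau$ that depends only on $\alpha$. By Theorem 1, $V^*\ge PHLP-C$, and the result follows. *Q.E.D*

## 6 Some further comments

We have shown that (i) under assumption (1), resources that observe only their own sales can come within a constant of the optimal revenue on any network, and (ii) on a six-leg network, monotone tables that are not revised near the end of the horizon cannot. The tables in (ii) see the capacities of all the legs of a product, which the resources in (i) never observe directly.

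If a communication channel is available, the transmissions can be replaced by messages. By (6) and Proposition 4, the expected number of bits exchanged over the whole horizon is bounded.

Theorem 1 is a statement about what is attainable. The resources cooperate and know the demand model, and the constant depends on the network, the fares and $p$. We have not tried to make it small. Several questions remain open.

- Our policy uses memory, and our lower bound uses monotonicity. We do not know the least loss attainable by tables that depend only on time and remaining capacity but need not be monotone.
- It would be useful to characterize the networks on which monotone bid-price tables have bounded loss.
- When some products have no demand for part of the horizon, they cannot carry signals during that time. Our argument does not cover that case.
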